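# A Sharp Computational Threshold for Smooth-Threshold Variable Selection with Quadratic Inference Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SGEE-QIF procedure of Tian and Xue selects variables in a longitudinal linear model by solving an estimating equation in place of an optimization problem. We ask when that equation can be solved. Let $n$ be the number of subjects, $p$ the number of covariates and $\tau$ the selection threshold. We work with correctly specified, nondegenerate sub-Gaussian models with bounded coefficients, a fixed cluster size of at least two, and $p^2/n\to0$. If $p\tau^2\to0$, then with probability tending to one the root is unique and iterative reweighting reaches it from every starting point. This condition is sharp for the class. Suppose that $\tau$ is nonrandom and bounded, $\liminf p\tau^2>0$, and $n^a\le p\le n^{1/2-a}$ for some $a>0$. Then some models in the class have at least $2^{\lfloor n^{a/14}\rfloor}$ roots, and in others the iteration never converges. Moreover, finding an approximate root is PPAD-hard under randomized reductions, at every inverse-polynomial tolerance.

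## KEYWORDS

Variable Selection; Longitudinal Data; Quadratic Inference Functions; Iterated Generalized Method of Moments; PPAD-Hardness

## 1. Introduction

Marginal regression models for repeated measurements are usually fitted by generalized estimating equations (Liang and Zeger, [1]) or by quadratic inference functions (QIF; Qu *et al.*, [2]). Ueki [3] showed how to make an estimating equation select variables by mixing it, coordinate by coordinate, with the equation $\beta=0$. Tian and Xue [4] applied this device to the QIF with a diverging number of covariates. They recommend the resulting SGEE-QIF procedure because it requires no convex optimization. Their theory concerns the existence of a good root. It does not say whether there are other roots, or whether any root can be found.

The QIF weight matrix depends on the unknown parameter, so the estimator is a fixed point of the kind met in the iterated generalized method of moments (GMM; Hansen *et al.*, [5]). Hansen and Lee [6] proved that the GMM iteration is a contraction in fixed dimension under mild misspecification. Dominitz and Sherman [7] and Jiang *et al.* [8] gave related convergence results, and Gauss and Nagler [9] gave sufficient conditions for uniqueness of roots in diverging dimension. Moreira *et al.* [10] studied the algebraic computation of the continuously updated estimator, which is a minimizer. Zhu [11] proved NP-hardness for a nonsmooth GMM minimization.

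The closest result in spirit is that of Anagnostides *et al.* [12]. They showed that stable points in performative prediction become PPAD-hard just beyond the contraction regime. In that problem a general fixed-point map can be encoded in the way the distribution responds to the parameter. Here the distribution is fixed, the linear model is true, and the data are a random sample.

We show that solvability of the SGEE-QIF is governed by $p\tau^2$. Under the conditions of Section 2.4, the results go beyond the work above in three ways: 1) when $p\tau^2\to0$, the iteration is a contraction on all of $\mathbb R^p$, with diverging $p$ and no lower bound on the nonzero coefficients; 2) when $p\tau^2$ stays away from zero, both uniqueness and convergence can fail; 3) in that range no polynomial-time algorithm finds approximate roots in all regular models, unless all of PPAD can be solved in randomized polynomial time. To our knowledge, this is the first hardness result for the QIF equation or for iterated GMM.

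Section 2 states the theorems. Section 3 draws the consequences for computation and tuning. Section 4 explains the mechanism by an example, and Section 5 discusses limitations. All proofs are in the **Appendix**.

## 2. Solvability of the Variable Selection Procedure

### 2.1. Model and Notation

Each of $n$ subjects is observed $m$ times, with $m$ fixed, and

$$Y_i=X_i\beta_0+\varepsilon_i,\qquad X_i\in\mathbb R^{m\times p},\quad i=1,\dots,n. \tag{2.1}$$

The pairs $(X_i,\varepsilon_i)$ are independent and identically distributed. Their law, $p$ and $\beta_0$ may depend on $n$, and a *model* means such a sequence. The working variance function is constant. Unmarked norms are Euclidean or operator norms, and $c,C$ denote positive constants that do not depend on $n$.

### 2.2. Quadratic Inference Functions

Fix linearly independent symmetric basis matrices $M_1=I_m,M_2,\dots,M_s$. Put $Z_i=(M_1X_i,\dots,M_sX_i)$, $g_i(\beta)=Z_i^{\mathrm T}(Y_i-X_i\beta)$, and

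$$\bar g_n(\beta)=\frac1n\sum_i g_i(\beta),\qquad G_n=\frac1n\sum_i Z_i^{\mathrm T}X_i,\qquad \Omega_n(\beta)=\frac1n\sum_i g_i(\beta)g_i(\beta)^{\mathrm T}.$$

The QIF is $n\bar g_n^{\mathrm T}\Omega_n^{-1}\bar g_n$. In this notation the estimating function of [4] is

$$U_n(\beta)=-n^2G_n^{\mathrm T}\Omega_n(\beta)^{-1}\bar g_n(\beta).$$

Nothing below changes if $n^2$ is replaced by any factor that is at least $n$.

### 2.3. The Smooth-Threshold Equation as a Fixed-Point Problem

Let $\tilde\beta$ be an initial estimator. For $\lambda,\gamma>0$, put

$$\tau=\lambda^{1/(1+\gamma)},\qquad \hat\delta_j=\min\{1,(\tau/|\tilde\beta_j|)^{1+\gamma}\},\qquad \hat\Delta=\operatorname{diag}(\hat\delta_j).$$

The SGEE-QIF is

$$(I_p-\hat\Delta)U_n(\beta)+\hat\Delta\beta=0. \tag{2.2}$$

The active set is $A=\{j:|\tilde\beta_j|>\tau\}$. Let $D$ be diagonal with entries $n^{-2}\hat\delta_j/(1-\hat\delta_j)$, $j\in A$, and define

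$$T_n(\beta)=\underset{\beta':\ \beta'_{A^c}=0}{\arg\min}\ \left\{\bar g_n(\beta')^{\mathrm T}\Omega_n(\beta)^{-1}\bar g_n(\beta')+\beta_A'^{\mathrm T}D\beta'_A\right\}. \tag{2.3}$$

Evaluating $T_n$ takes one linear solve. The roots of (2.2) are exactly the fixed points of $T_n$. We call (2.3) the *full update*.

The algorithm in Section 3.1 of [4] also deletes the components of $g_i$ that belong to covariates outside $A$. We call (2.3) with these components deleted from $\bar g_n$ and $\Omega_n$ the *reduced update*. Its fixed points generally differ from the roots of (2.2), so we treat both updates. The tuning parameters are held fixed during the iteration.

### 2.4. Asymptotic Properties

A model is *regular* if the following hold for some constant $K$ and all large $n$.

(C1). $p^2/n\to0$ and $\max_j|\beta_{0j}|\le K$.

(C2). $E(\varepsilon_i\mid X_i)=0$. Every linear combination of the entries of $(X_i,\varepsilon_i)$ with a unit coefficient vector has sub-Gaussian norm at most $K$.

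(C3). $EX_i^{\mathrm T}X_i\succeq K^{-1}I$, and $\Omega(\beta):=E\Omega_n(\beta)\succeq K^{-1}(1+\|\beta-\beta_0\|^2)I$ for all $\beta$.

For example, C2 and C3 hold if $\operatorname{vec}X_i$ and $\varepsilon_i$ are independent centered Gaussian vectors whose covariance eigenvalues are bounded away from zero and infinity. This follows as in Step 2 of the proof of Lemma 2.

The initial estimator may be any estimator with $\|\tilde\beta-\beta_0\|=O_p(\sqrt{p/n})$ in every regular model. Least squares qualifies, and so does the QIF minimizer used in [4] (see the Appendix). Define

$$r_n=\sqrt{p/n}+\Big(\sum_{j:\,|\beta_{0j}|\le4\tau}\beta_{0j}^2\Big)^{1/2}\ \le\ \sqrt{p/n}+4\sqrt{p\tau^2}.$$

**Theorem 1.** In a regular model, for either update and any $\lambda,\gamma>0$, possibly data-dependent:

1) With probability tending to one, $T_n$ has a fixed point. All fixed points lie within $O_p(r_n)$ of $\beta_0$.

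2) The Lipschitz constant of $T_n$ on $\mathbb R^p$ is $O_p(r_n)$.

Hence, if $r_n\to0$ in probability, and in particular if $p\tau^2\to0$, then with probability tending to one the fixed point is unique and the iteration converges to it geometrically from every starting point.

The converse results use two further conditions.

(C4). $n^a\le p\le n^{1/2-a}$ for some $a>0$ and all large $n$. The tuning sequences are nonrandom, $\tau$ is bounded, and $\liminf p\tau^2>0$.

(C5). $m\ge2$. For the reduced update, also $s=2$, as for the exchangeable basis.

**Theorem 2.** Assume C4 and C5. For each statement below there is a regular model, with independent Gaussian errors of constant variance, in which it holds with probability tending to one.

1) $T_n$ has at least $2^{\lfloor n^{a/14}\rfloor}$ fixed points whose mutual distances are of larger order than $\sqrt{p/n}$.

2) The iteration of $T_n$, started from $\tilde\beta$ with its inactive coordinates set to zero, does not converge.

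PPAD is the complexity class of Brouwer fixed-point problems (Papadimitriou, [13]). Computing approximate Nash equilibria is complete for it (Daskalakis *et al.*, [14]). In the next theorem an algorithm reads the real-valued data to polynomially many digits, and its guarantee must hold for any such approximations.

**Theorem 3.** Assume C4 and C5. Let the basis matrices be rational, let $p$ be computable in time polynomial in $n$, and fix $\alpha>0$. Suppose that a randomized polynomial-time algorithm returns a vector $\beta$ with

$$\|T_n(\beta)-\beta\|\le n^{-\alpha} \tag{2.4}$$

with probability at least $1/2$, in every regular model and for all large $n$. Then every problem in PPAD can be solved in randomized polynomial time.

**Remark 1.** Condition (2.4) is the usual stopping rule. For small $\alpha$, its tolerance is far larger than the sampling error.

**Remark 2.** The models in Theorems 2 and 3 have nonzero coefficients below the threshold, whereas the consistency proofs in [4] treat nonzero coefficients as bounded away from zero. In the latter case, with $\tau\to0$, we have $r_n=\sqrt{p/n}$ for large $n$. For regular models, Theorem 1 then shows that the consistent root of [4] is the only root.

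## 3. Computation

### 3.1. Algorithm

When $r_n\to0$, Theorem 1 shows that $O(\log n)$ linear solves starting from $\tilde\beta$ achieve (2.4).

For arbitrary tuning, the difficulty is avoided by freezing the weight matrix and reporting $T_n(\tilde\beta)$. By (A.2) this estimator has error $O_p(r_n)$, the same bound as for the fixed points. By Theorem 1 it is within $O_p(r_n^2)$ of each of them. If all nonzero coefficients exceed $4\tau$ in absolute value, this difference is $O_p(p/n)=o_p(n^{-1/2})$, so nothing is lost to first order.

### 3.2. Choosing the Tuning Parameters

For fixed $\gamma$, the conditions of [4] are $n^{1/2}\lambda\to0$ and $(n/p)^{(1+\gamma)/2}\lambda\to\infty$. Equivalently,

$$\sqrt{p/n}\ll\tau\ll n^{-1/(2+2\gamma)}.$$

Let $p\asymp n^q$ with $0<q<1/2$. If $\gamma\le1/q-1$, every permitted $\lambda$ has $p\tau^2\to0$. If $\gamma>1/q-1$, the choice $\tau=p^{-1/2}$ is permitted and satisfies C4. Thus the conditions of [4] guarantee a unique root in all regular models exactly when $\gamma\le1/q-1$.

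For the dimension $p=\lfloor4n^{1/3}\rfloor$ used in their simulations, the boundary is $\gamma=2$. Any $\gamma\le1$ is safe throughout the range $p^2/n\to0$.

## 4. An Example

Let all entries of $X_i$ be independent, symmetric and standardized, and let the errors be independent $N(0,\sigma^2)$. Suppose that one covariate, with coefficient $b\neq0$ and fourth moment $\kappa$, is discarded. Put $t=(\beta_A-\beta_{0A})/b$. The calculation in Step 4 of the proof of Lemma 2 shows that the population version of the full update, with $D=0$, is

$$t\longmapsto\frac{(m+1)\,t}{m-1+\kappa+\sigma^2/b^2+\|t\|^2}.$$

If $\kappa+\sigma^2/b^2<2$, the true value $t=0$ is repelling and there is a whole sphere of other roots. For a balanced binary covariate this happens as soon as $|b|>\sigma$.

At the critical value $\kappa+\sigma^2/b^2=2$, the update differs from the identity only at third order. Small changes in the fourth moments of the covariates then decide where the roots lie. We show that such changes can produce any sufficiently small quadratic vector field with symmetric linear part, and that these fields can simulate circuits. Spreading the discarded signal over order $p$ coefficients puts each of them below $\tau$ once $p\tau^2$ exceeds a multiple of $b^2$.

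## 5. Discussion

The function $U_n$ omits the derivative of the weight matrix. That term is negligible when the moment conditions hold. Thresholding can make them fail even in a true model, and (2.2) then behaves like a general fixed-point problem.

The designs in Theorems 2 and 3 are constructed for the purpose, and we do not claim that typical designs are hard. We leave open hardness at a constant tolerance, hardness of the reduced update for $s\ge3$, and the effect of reselecting the tuning parameters at every iteration.

## Appendix. Proof of Theorems

Write $\langle\beta\rangle=(1+\|\beta-\beta_0\|^2)^{1/2}$ and $e_n=\sqrt{p/n}+p^2/n$.

**Lemma 1.** In a regular model, $\|\bar g_n(\beta_0)\|=O_p(\sqrt{p/n})$, and

$$\|G_n-EG_n\|+\sup_\beta\langle\beta\rangle^{-2}\|\Omega_n(\beta)-\Omega(\beta)\|=O_p(e_n).$$

With probability tending to one, $\|G_n\|\le C$, $n^{-1}\sum_iX_i^{\mathrm T}X_i\succeq cI$, and for all $\beta$ and all unit directions $v$,

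$$c\langle\beta\rangle^2I\preceq\Omega_n(\beta)\preceq C\langle\beta\rangle^2I,\qquad\|\partial_v\Omega_n(\beta)\|\le C\langle\beta\rangle. \tag{A.1}$$

*Proof.* By C2, $E\|\bar g_n(\beta_0)\|^2=O(p/n)$.

Let $\Xi_i\in\mathbb R^{k}$, $k=m(p+1)$, list the entries of $(X_i,\varepsilon_i)$. A product of four unit linear forms in $\Xi_i$ has bounded sub-Weibull $\psi_{1/2}$ norm. By Theorem 3.1 of [15], an average of $n$ independent such variables differs from its mean by more than $C(\sqrt{x/n}+x^2/n)$ with probability at most $2e^{-x}$.

The unit sphere has a $1/8$-net with at most $17^k$ points, and the norm of a four-linear form is at most twice its maximum on the net. Take $x$ to be a large multiple of $k$. A union bound shows that the empirical fourth-moment form of $\Xi_i$ is within $O_p(e_n)$ of its mean, which has bounded norm. The same argument applies to second moments.

For a unit vector $u$, the quantity $u^{\mathrm T}g_i(\beta)$ is a sum of $m$ products of two linear forms in $\Xi_i$, with coefficient norms at most $C$ and $\langle\beta\rangle$. Differentiating in $\beta$ replaces the second form by a unit form. All the assertions now follow, using C3 for the lower bounds. ∎

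Lemma 1 gives the rate $\sqrt{p/n}$ for least squares directly. At any $\beta$ where the QIF does not exceed its value at $\beta_0$, (A.1) gives $\|\bar g_n(\beta)\|\le C\langle\beta\rangle\|\bar g_n(\beta_0)\|$. Hence $\|\beta-\beta_0\|\le C\langle\beta\rangle\|\bar g_n(\beta_0)\|$ there. So the QIF minimizer exists with probability tending to one and has the same rate.

### Proof of Theorem 1

Work on the event of Lemma 1. For the reduced update, read $\bar g_n,G_n,\Omega_n$ with the appropriate components deleted; (A.1) passes to principal submatrices. Let $G_{nA}$ consist of the columns of $G_n$ in $A$. For both updates it contains the block $n^{-1}\sum_iX_{iA}^{\mathrm T}X_{iA}$, so its smallest singular value is at least $c$.

Put $\beta_j^*=\beta_{0j}1\{|\tilde\beta_j|>2\tau\}$. On the support of $\beta^*$ we have $\hat\delta_j\le1/2$, so $\beta_A^{*\mathrm T}D\beta_A^*\le K^2p/n$. If $|\tilde\beta_j|\le2\tau$ and $|\beta_{0j}|>4\tau$, then $|\beta_{0j}|\le2|\tilde\beta_j-\beta_{0j}|$. Therefore

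$$\|\beta^*-\beta_0\|+\|\bar g_n(\beta^*)\|\le C\hat r,\qquad \hat r:=r_n+\|\tilde\beta-\beta_0\|+\|\bar g_n(\beta_0)\|=O_p(r_n).$$

Comparing the objective in (2.3) at $T_n(\beta)$ and at $\beta^*$ gives

$$\|\bar g_n(T_n(\beta))\|^2\le C\|\bar g_n(\beta^*)\|^2+C\langle\beta\rangle^2p/n.$$

Both points are supported on $A$, so their distance is at most $C\|\bar g_n(T_n(\beta))-\bar g_n(\beta^*)\|$. Thus, for all $\beta$,

$$\|\bar g_n(T_n(\beta))\|+\|T_n(\beta)-\beta_0\|\le C\hat r+C\sqrt{p/n}\,\|\beta-\beta_0\|. \tag{A.2}$$

For large $n$, the continuous map $T_n$ therefore sends the ball of radius $2C\hat r$ about $\beta_0$ into itself, and Brouwer's theorem gives a fixed point. Inequality (A.2) also implies

$$\|\beta-\beta_0\|\le2C\hat r+2\|T_n(\beta)-\beta\|\quad\text{for all }\beta. \tag{A.3}$$

This proves 1).

Next, differentiate the identity $G_{nA}^{\mathrm T}\Omega_n(\beta)^{-1}\bar g_n(T_n(\beta))=D\,T_n(\beta)_A$:

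$$(G_{nA}^{\mathrm T}\Omega_n^{-1}G_{nA}+D)\,\partial_vT_n(\beta)_A=-G_{nA}^{\mathrm T}\Omega_n^{-1}(\partial_v\Omega_n)\Omega_n^{-1}\bar g_n(T_n(\beta)).$$

The inverse of the matrix on the left has norm at most $C\langle\beta\rangle^2$. By (A.1) and (A.2),

$$\|\partial_vT_n(\beta)\|\le C\langle\beta\rangle^{-1}\|\bar g_n(T_n(\beta))\|\le C\hat r.$$

This proves 2). The last assertion follows from Banach's theorem. ∎

### Proof of Theorem 2

Call a map $f(t)=f_0+St+Q(t)$ on $\mathbb R^d$ *admissible* if $S$ is symmetric and the components of $Q$ are quadratic forms. Let $|f|$ be the sum of the absolute values of its coefficients. Put $(\ell,\nu)=(m,1)$ for the full update and $(\ell,\nu)=(2,1.01)$ for the reduced update.

**Lemma 2.** Assume C4 and C5. Let $f=f_n$ be admissible, with $d\le p/4$ and $d|f|\to0$. There are a regular model with independent Gaussian errors and bounded $r_n$, a constant $b>0$, and a nonrandom set $A_*$ with $P(A=A_*)\to1$, such that the following holds.

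Write vectors supported on $A_*$ as $\beta_{A_*}=\beta_{0A_*}+b(t_0,t)$, where $t\in\mathbb R^d$. The scalar coordinate $t_0$ is present only for the reduced update; otherwise read $t_0=0$. Fix $R$. With probability tending to one, the image $(t_0^+,t^+)$ under $T_n$ of every point with $\|(t_0,t)\|\le R$ satisfies

$$|t_0^+|\le0.95|t_0|+n^{-a},\qquad \left\|t^+-t-\frac{f(t)-\nu\|t\|^2t}{\ell+1+2f_0^{\mathrm T}t+\nu\|t\|^2}\right\|\le C|t_0|+n^{-a}. \tag{A.4}$$

*Proof.* **Step 1: the model.** Let $\xi$ be symmetric, with $|\xi|$ equal to $0,1,2$ with probabilities $3/48,\,44/48,\,1/48$. Then $E\xi^2=1$ and $E\xi^4=5/4$. Under a reference law $P_0$, let $z\in\mathbb R^\ell$ and $x\in\mathbb R^{\ell\times d}$ consist of independent copies of $\xi$. Denote the rows of $(z,x)$ by $W_1,\dots,W_\ell$, with coordinates indexed by $0,\dots,d$. For symmetric $B$, the even polynomial

$$\pi_B(w)=\sum_{j<k}B_{jk}w_jw_k+4\sum_jB_{jj}(w_j^2-1)$$

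satisfies $E_0\pi_B(W_1)=0$ and $E_0\{\pi_B(W_1)W_1W_1^{\mathrm T}\}=B$.

Write the $j$th component of $-Q(t)-2(f_0^{\mathrm T}t)t$ as $\sum_{k,l}q_{jkl}t_kt_l$, with $q_{jkl}=q_{jlk}$. The matrices $(S_k)_{jl}=q_{jkl}+q_{lkj}-q_{kjl}$ are symmetric. Their last two terms cancel when summed against $t_kt_l$, so

$$\sum_kt_kS_kt=-Q(t)-2(f_0^{\mathrm T}t)t. \tag{A.5}$$

With coordinate vectors $\mathbf e_k$ and $1\le k\le d$, put

$$B_0=\begin{pmatrix}0&-f_0^{\mathrm T}\\-f_0&S\end{pmatrix},\quad B_k=\begin{pmatrix}0&0\\0&S_k\end{pmatrix},\quad B_0'=\mathbf e_0\mathbf e_0^{\mathrm T},\quad B_k'=\mathbf e_0\mathbf e_k^{\mathrm T}+\mathbf e_k\mathbf e_0^{\mathrm T}.$$

Let $(z,x)$ have the law $P$ with density $1+\phi$ relative to $P_0$, where

$$\phi=\frac1{\ell-1}\sum_{j\ne j'}\sum_{k=0}^d\pi_{B_k}(W_j)\,\pi_{B_k'}(W_{j'}).$$

This is a density for large $n$, because $E_0\phi=0$ and $\|\phi\|_\infty\le Cd|f|\to0$. The law $P$ is invariant under permutations and sign changes of the rows. Each single row has the same law as under $P_0$.

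Let $k_*=p-d$ for the full update and $k_*=p-d-1$ for the reduced update. Let $V\in\mathbb R^{\ell\times(k_*-1)}$ consist of further independent copies of $\xi$. Let $O$ be the reflection of $\mathbb R^{k_*}$ that sends $\mathbf 1/\sqrt{k_*}$ to the first coordinate vector. For the full update take

$$X=\big(x,\ (z,V)O\big).$$

For the reduced update, let $H\in\mathbb R^{m\times2}$ consist of orthonormal eigenvectors of $M_2$ with distinct eigenvalues. Put $\Gamma=\operatorname{diag}(1,-1)$ and $\zeta=z+\xi'/10$, where $\xi'$ consists of two further independent copies of $\xi$. Then $E\zeta_j^2=\nu$. Take

$$X=H\big(\Gamma\zeta,\ x,\ (z,V)O\big).$$

Choose rational constants $b,b_1>0$ with $8b^2<\liminf p\tau^2$ and $b_1>4\sup\tau$. The last $k_*$ coefficients of $\beta_0$ equal $b/\sqrt{k_*}$. The others, which form $A_*$, equal $b_1$. The errors are $N(0,b^2\sigma^2I_m)$, independent of $X$, where $\nu\sigma^2=7/4-\nu$.

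The map $T_n$ is unchanged by a fixed invertible linear transformation of the moments. In the reduced case we may therefore multiply the data by $H^{\mathrm T}$ and use the basis $I_2,\Gamma$. In the full case we may take $M_2,\dots,M_s$ to have trace zero.

**Step 2: regularity.** C1 is clear. Since $1/2\le1+\phi\le3/2$, it suffices to verify C2 and C3 under $P_0$. There $\operatorname{vec}X$ is the image of a vector $\boldsymbol\xi$ of independent copies of $\xi$ under a bounded linear map with bounded inverse. This gives C2 and the first part of C3.

For $u=(u_1,\dots,u_s)$ and $\theta=\beta-\beta_0$,

$$u^{\mathrm T}\Omega(\beta)u=b^2\sigma^2E\Big\|\sum_kM_kXu_k\Big\|^2+E\Big(\sum_ku_k^{\mathrm T}X^{\mathrm T}M_kX\theta\Big)^2.$$

The first term is at least $c\|u\|^2$, by linear independence of the $M_k$. The second is the mean square of a quadratic form in $\operatorname{vec}X$ with matrix $\frac12\sum_k(u_k\theta^{\mathrm T}+\theta u_k^{\mathrm T})\otimes M_k$. Again by linear independence, this matrix has Frobenius norm at least $c\|u\|\|\theta\|$. For symmetric $B$,

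$$\operatorname{Var}(\boldsymbol\xi^{\mathrm T}B\boldsymbol\xi)=\tfrac14\sum_jB_{jj}^2+4\sum_{j<k}B_{jk}^2\ge\tfrac14\|B\|_F^2. \tag{A.6}$$

This proves C3.

**Step 3: passage to the population.** The small coefficients are at most $\tau/2$, and $\|\tilde\beta-\beta_0\|=o_p(p^{-1/2})=o_p(\tau)$. Thus $r_n=\sqrt{p/n}+b$. With probability tending to one, $A=A_*$, $\|D\|\le1/n$, and $\beta^*$ is $\beta_0$ restricted to $A_*$. On that event,

$$T_n(\beta)_A-\beta_{0A}=(G_{nA}^{\mathrm T}\Omega_n^{-1}G_{nA}+D)^{-1}\{G_{nA}^{\mathrm T}\Omega_n^{-1}\bar g_n(\beta^*)-D\beta_{0A}\}.$$

Define $T$ by the same formula with population moments and $D=0$. Lemma 1 gives $\|T_n-T\|=O_p(e_n)$ uniformly on bounded sets of $(t_0,t)$. Since $a\le1/4$, C4 gives $e_n=o(n^{-a})$. It remains to prove (A.4) for $T$, without the terms $n^{-a}$.

In both cases the moments will split into a block $\psi_1$, whose mean is an invertible linear function of $(t_0,t)$, and a block $\psi_2$ with constant mean. Minimizing over the mean of the first block gives

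$$E\psi_1(T(\beta))=\Omega_{12}(\beta)\,\Omega_{22}(\beta)^{-1}E\psi_2. \tag{A.7}$$

**Step 4: the full update.** The residual divided by $b$ is $r=\varepsilon+z-xt$, with $\varepsilon\sim N(0,\sigma^2I)$. Take $\psi_1=g:=x^{\mathrm T}r$, whose mean is $-\ell t$. After undoing $O$, the block $\psi_2$ consists of:

- $h:=z^{\mathrm T}r$, whose mean is $\ell$;
- $V^{\mathrm T}r$;
- $(x,z,V)^{\mathrm T}M_kr$ for $k\ge2$.

The last two kinds have mean zero and are orthogonal to $h$. For $V^{\mathrm T}r$ this follows from independence. For the others, average over signed row permutations $\Pi$. These preserve the law and $h$, and the average of $\Pi^{\mathrm T}M_k\Pi$ is $m^{-1}\operatorname{tr}(M_k)I=0$. Thus (A.7) reduces to

$$T(t)=-E(gh)/Eh^2. \tag{A.8}$$

Under $P_0$ the rows are independent, with $E(z_jr_j)^2=\sigma^2+5/4+\|t\|^2$ and $E(x_jz_jr_j^2)=-2t$. Hence

$$E_0h^2=\ell(\ell-1+\sigma^2+5/4+\|t\|^2),\qquad E_0(gh)=-\ell(\ell+1)t.$$

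Put $\vartheta=(1,-t^{\mathrm T})^{\mathrm T}$, so that $(h,g)=\sum_jW_j(\varepsilon_j+W_j^{\mathrm T}\vartheta)$. In the second-moment matrix of this vector, passing to $P$ affects only the products of two distinct rows. It adds

$$\ell\sum_{k=0}^d\left(B_k\vartheta\vartheta^{\mathrm T}B_k'+B_k'\vartheta\vartheta^{\mathrm T}B_k\right).$$

Column zero of this matrix has top entry $2\ell f_0^{\mathrm T}t$ and remaining entries $\ell(-f_0-St+\sum_kt_kS_kt)$. By (A.5) and the choice of $\sigma$,

$$Eh^2=\ell(\ell+1+2f_0^{\mathrm T}t+\nu\|t\|^2),\qquad E(gh)=-\ell\{(\ell+1+2f_0^{\mathrm T}t)t+f(t)\}. \tag{A.9}$$

Substitution in (A.8) gives the fraction in (A.4) exactly.

**Step 5: the reduced update.** Now $r=\varepsilon+z-xt-t_0\Gamma\zeta$. The retained moments are $\psi_1=(g_0,g)$ and $\psi_2=(h,g')$, where

$$g_0=\zeta^{\mathrm T}\Gamma r,\qquad g=x^{\mathrm T}r,\qquad h=\zeta^{\mathrm T}r,\qquad g'=x^{\mathrm T}\Gamma r.$$

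Their means are $-2\nu t_0$, $-2t$, $2$ and $0$.

Exchanging the two rows changes the signs of $t_0,g_0,g'$. So at $t_0=0$ we have $E(hg')=E(hg_0)=0$. There the first coordinate $T_0$ of $T$ vanishes, and (A.8) gives the other coordinates. The term $\xi'^{\mathrm T}r/10$ in $h$ leaves $E(gh)$ unchanged and adds $2(\nu-1)(\sigma^2+1+\|t\|^2)$ to $Eh^2$. Since $\nu\sigma^2=7/4-\nu$, (A.9) holds again. By (A.7), C2 and C3, $T$ is Lipschitz on bounded sets, uniformly in $n$. This proves the second inequality in (A.4).

For the first inequality, begin under $P_0$. There

$$\operatorname{Cov}(\zeta_jr_j,x_jr_j)=-(1-\Gamma_{jj}\nu t_0)t,\qquad \operatorname{Cov}(\zeta_jz_j,\zeta_j^2)=0.27.$$

Independence of the rows gives

$$\operatorname{Cov}(g_0,h)=-1.08\,t_0,\qquad \operatorname{Cov}(g',g_0)=-2t,\qquad \operatorname{Cov}(g',h)=2\nu t_0t.$$

Let $\Sigma=\operatorname{Var}g'$ and $(\mu,\mu')=(\operatorname{Var}\psi_2)^{-1}E\psi_2$. Then $\mu'=-2\nu t_0\mu\Sigma^{-1}t$. The Sherman-Morrison formula gives $\Omega_{22}^{-1}E\psi_2=(\mu,\mu')/(1+2\mu)$. So (A.7) yields

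$$T_0=t_0\,\frac{2\mu}{1+2\mu}\left(1+\frac{0.27}{\nu}-t^{\mathrm T}\Sigma^{-1}t\right).$$

Keeping only the variance due to $\varepsilon$, we find

$$2/\mu=\min_u\operatorname{Var}(h-u^{\mathrm T}g')\ge2\nu\sigma^2=1.48.$$

By (A.6), $u^{\mathrm T}\Sigma u\ge2\operatorname{Var}(u^{\mathrm T}x_1x_1^{\mathrm T}t)\ge(u^{\mathrm T}t)^2/2$, so $0\le t^{\mathrm T}\Sigma^{-1}t\le2$. Consequently

$$|T_0|\le\frac{2}{2.74}\cdot1.27\,|t_0|\le0.93|t_0|.$$

Passing to $P$ leaves the means unchanged. On bounded sets it changes $\Omega$ and $\partial\Omega/\partial t_0$ by $O(\|\phi\|_\infty)$ in norm, by C2 and the Cauchy-Schwarz inequality. Hence it changes $\partial T_0/\partial t_0$ by $o(1)$. Since $T_0$ vanishes at $t_0=0$ under both laws, $|T_0|\le0.95|t_0|$ under $P$ for large $n$. ∎

**Rescaling.** Let $0<\alpha\le a$ and $N=\lfloor n^{\alpha/14}\rfloor$. Let $F$ be admissible on $\mathbb R^d$, with $d\le3N$ and $|F|\le CN$. Apply Lemma 2 to $f(t)=N^{-13}F(N^5t)$, for which $d|f|=O(1/N)$.

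Put $y=N^5t$ and $\rho=\nu\|y\|^2/N^2$. Then $f(t)-\nu\|t\|^2t=N^{-13}\{F(y)-\rho y\}$, and $n^{-a}\le N^{-14}$. Thus, uniformly for bounded $t$ and $t_0=O(N^{-14})$,

$$y^+-y=\eta(y)\{F(y)-\rho y+O(1/N)\},\qquad cN^{-8}\le\eta(y)\le CN^{-8}, \tag{A.10}$$

with the error in Euclidean norm. If $|t_0|\le40N^{-14}$, then $|t_0^+|\le39N^{-14}$. For Theorem 2, take $\alpha=a$ and work on the event of Lemma 2.

*Part 1).* Take $d=N$ and $F_j(y)=1-y_j^2$. The set

$$\{1/2\le|y_j|\le3/2\text{ for all }j,\ \ |t_0|\le40N^{-14}\}$$

consists of $2^N$ boxes, on which $\rho=O(1/N)$. By (A.10), $y_j^+-y_j$ is positive when $|y_j|=1/2$ and negative when $|y_j|=3/2$. For the reduced update, $t_0^+-t_0$ also has opposite signs on the two $t_0$-faces. The Poincaré-Miranda theorem gives a fixed point in each box. In the $\beta$ coordinates these points are at least $bN^{-5}\ge bn^{-5/56}$ apart, whereas $\sqrt{p/n}\le n^{-1/4}$.

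*Part 2).* We use a standard quadratic realization of the Stuart-Landau oscillator. Let $J$ be rotation of the plane by a right angle. For $(u,v)\in\mathbb R^2\times\mathbb R$, put

$$q=\|u-\mathbf e_1\|^2-1,\qquad \mathcal P(u,v)=\big((J-vI)(u-\mathbf e_1),\ q-v\big).$$

Along $\mathcal P$ we have $\dot q=-2v(1+q)$ and $\dot v=q-v$. So the positive definite form $\Phi=q^2-qv+2v^2$ satisfies

$$\dot\Phi=-\Phi-2qv(2q-v).$$

Fix $\delta>0$ so small that $|q|\le1/2$ and $\dot\Phi\le-\Phi/2$ on $\{\Phi\le2\delta\}$. Let $\mathcal P_1$ be the linear part of $\mathcal P$. For $y=(w,u,v)\in\mathbb R^4$ and a constant $\Lambda>0$, put

$$F(y)=\big(\Lambda(1-w),\ \mathcal P(u,v)+(w-1)\mathcal P_1(u,v)\big).$$

Its linear part is diagonal, so $F$ is admissible.

Let $\Psi=\Phi+\delta(1-w)^2$. The set $\mathcal K=\{\Psi\le2\delta\}$ is compact, and it contains the origin in its interior because $\Psi(0)=\delta$. On $\mathcal K$, for $\Lambda$ large enough,

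$$\nabla\Psi\cdot F\le-\Phi/2+C|1-w|\sqrt\Phi-2\delta\Lambda(1-w)^2\le-\Psi/4.$$

By (A.10) and Taylor's formula, $\Psi(y^+)\le(1-\eta/4)\Psi(y)+o(\eta)\le2\delta$ for $y\in\mathcal K$. Thus the compact set $\{y\in\mathcal K,\ |t_0|\le40N^{-14}\}$ is invariant under $T_n$.

A zero of $F$ has $w=1$ and $u=\mathbf e_1$, hence $q=-1$, so it lies outside $\mathcal K$. By (A.10), the invariant set contains no fixed point for large $n$. With probability tending to one it contains the starting point, at which $(t_0,t)=O_p(\sqrt{p/n})=o_p(N^{-14})$. Since $T_n$ is continuous, the iterates cannot converge. ∎

### Proof of Theorem 3

We reduce from PURE-CIRCUIT, which is PPAD-complete (Theorem 2.1 of [16]). An instance consists of nodes and gates, each node being the output of exactly one gate. One must assign a value in $\{0,1,\bot\}$ to each node, subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.
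- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Step 1: a cubic system.** For each node $j$, introduce unknowns $u_j,u_j'$ and the equations

$$(u_j')^3=I_j,\qquad u_j^3=u_j'.$$

For the output of a NOR gate with inputs $k,l$, set $I_j=-u_k-u_l-1$. For the two outputs of a PURIFY gate with input $k$, set $I_j=u_k+1/3$ and $I_j=u_k-1/3$, respectively. Collecting all unknowns in one vector $u$, the system reads

$$u_j^3=(Lu)_j+c_j, \tag{A.11}$$

where each row of $L$ has absolute sum at most $2$, and $|c_j|\le1$.

Suppose that every equation holds to within $1/10$. Then $\|u\|_\infty^3\le2\|u\|_\infty+1.1$, so $\|u\|_\infty\le2$. Each unprimed variable then has $|u_j|^3\le2.1$, so $|u_j|\le1.3$. If $I_j\ge1/3$, then $u_j'\ge0.6$ and $u_j\ge3/4$. The same holds with signs reversed.

Assign node $j$ the value $1$ if $u_j\ge3/4$, the value $0$ if $u_j\le-3/4$, and $\bot$ otherwise. At a NOR gate, two inputs equal to $0$ give $I_j\ge1/2$, and an input equal to $1$ gives $I_j\le-0.75+1.3-1<-1/3$. At a PURIFY gate, one of $u_k\pm1/3$ has absolute value at least $1/3$. If $|u_k|\ge3/4$, both do, and both have the sign of $u_k$. The assignment therefore solves the instance.

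**Step 2: an admissible field.** Decreasing $\alpha$ only weakens (2.4), so assume that $\alpha\le a$ and that $1/\alpha$ is an integer. Let $N=\lfloor n^{\alpha/14}\rfloor$, and consider an instance with at most $N/2$ nodes. For $y=(w,u,v)$, with $w$ scalar and $v$ of the same length as $u$, define

$$F_w=1-w,\qquad F_{u_j}=w(Lu)_j+c_j-u_jv_j,\qquad F_{v_j}=u_j^2-v_j.$$

The coupling $(-u_jv_j,\,u_j^2)$ is the "pump gate" of Tao [17]. The linear part of $F$ is diagonal, its dimension is at most $3N$, and $|F|\le CN$. Take the model that the rescaling above associates with $F$.

Let $\beta$ satisfy (2.4), and work on the events of Theorem 1 and Lemma 2, with $\hat r\le C$. Setting $\beta_{A^c}=0$ moves $\beta$ by at most $n^{-\alpha}$, and $T_n$ has bounded Lipschitz constant. We may thus assume that $\beta$ is supported on $A$ and that $\|T_n(\beta)-\beta\|\le CN^{-14}$.

By (A.3), $(t_0,t)$ is bounded. By (A.4), $t_0=O(N^{-14})$. Then (A.10) gives $\|F(y)-\rho y\|=O(1/N)$. In particular,

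$$(1+\rho)w=1+O(1/N),\qquad(1+\rho)v_j=u_j^2+O(1/N).$$

Multiplying the equation for $u_j$ by $1+\rho$ and substituting gives

$$\rho(1+\rho)u_j+u_j^3+O(1/N)u_j=\{1+O(1/N)\}(Lu)_j+(1+\rho)\{c_j+O(1/N)\}. \tag{A.12}$$

Let $M=\|u\|_\infty$. At a coordinate attaining $M$, for large $N$,

$$\rho(1+\rho)M+M^3\le5M+2(1+\rho).$$

This is impossible for $M\ge3$. So all coordinates of $y$ are bounded, and $\rho=O(1/N)$. Now (A.12) shows that (A.11) holds to within $O(1/N)$, and Step 1 turns $\beta$ into a solution of the instance.

**Step 3: the reduction.** For each $n$, choose the instance with at most $N/2$ nodes on which the algorithm, followed by this decoding, is least likely to succeed. By Lemma 2 the resulting sequence is a regular model. The success probability is therefore at least $1/2-o(1)$, uniformly over instances.

Given an instance with $k$ nodes, take $n=(2k)^{14/\alpha}$. The density $1+\phi$ is an explicit polynomial with rational coefficients and values in $[1/2,3/2]$, so $(z,x)$ can be drawn by rejection sampling. The matrices $H$ and $O$ and the Gaussian errors can be produced to polynomially many digits. Thus, apart from an event of probability $o(1)$, the data can be generated in polynomial time.

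Run the algorithm on these data and decode its output. A proposed solution can be checked directly, so repetition amplifies the success probability. This solves PURE-CIRCUIT, and hence every problem in PPAD, in randomized polynomial time. ∎
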